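# Differentiable Particle Filtering without Entropic Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Resampling by entropy-regularized Optimal Transport (OT) makes the likelihood estimate of a Particle Filter (PF) smooth in the parameters, at the price of a bias. The usual remedy sends the regularization $\epsilon$ to zero and gives rates that deteriorate with the dimension. We show that $\epsilon$ can stay fixed. The scheme is the Sinkhorn divergence descent suggested by Corenflos, Thornton and Doucet, started from the original particles, with the weights switched on gradually. We consider smooth models with positive densities on a bounded domain, in any dimension and for any $\epsilon>0$. With a suitable number of descent steps, the bias of the likelihood estimate decays faster than every power of the number $N$ of particles. The simulated log-likelihood and all its derivatives then satisfy a central limit theorem at rate $\sqrt N$, and resampling adds nothing to the asymptotic variance of the log-likelihood. For linear Gaussian transitions, slightly more than $N$ steps suffice for this limit theorem.

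## 1 Introduction

We first fix notation for state-space models and PFs. We then describe what is known about differentiable resampling and what is proved here.

### 1.1 State-Space Models

Consider a latent Markov chain on $\mathcal X\subset\mathbb R^d$ with initial density $\mu_\theta$ and transition density $f_\theta$, observed through a density $g_\theta$. Given observations $y_{1:T}$, write

$$G_1(x,x')=\mu_\theta(x')g_\theta(y_1|x'),\qquad G_t(x,x')=f_\theta(x'|x)g_\theta(y_t|x')\quad(t\ge2).$$

The log-likelihood is

$$\ell(\theta)=\log p_\theta(y_{1:T})=\log\int_{\mathcal X^T}\prod_{t=1}^TG_t(x_{t-1},x_t)\,\mathrm dx_{1:T},\tag{1}$$

and $\eta_t$ denotes the filtering distribution $p_\theta(x_t|y_{1:t})$. We never use that $f_\theta(\cdot|x)$ integrates to one over $\mathcal X$. So (1) also covers a model on $\mathbb R^d$ whose paths are restricted to $\mathcal X$.

### 1.2 Particle Filtering

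Particles are drawn from proposal densities $q_t(x'|x)$ and weighted by $\omega_t=G_t/q_t$. Any parameters of the proposals are included in $\theta$. We use a reparameterization $\Gamma_t(\theta,x,U)\sim q_t(\cdot|x)$, where the law of $U$ is free of $\theta$. At $t=1$ these functions do not depend on $x$, and we set $\tilde X_0^i=0$ and $\eta_0=\delta_0$.

**Algorithm 1** Particle Filter

For $t=1,\dots,T$:

1. Draw independent $U_t^i$ and set $X_t^i=\Gamma_t(\theta,\tilde X_{t-1}^i,U_t^i)$ for $i\in[N]:=\{1,\dots,N\}$.
2. Set $\omega_t^i=\omega_t(\tilde X_{t-1}^i,X_t^i)$ and $w_t^i=\omega_t^i/\sum_j\omega_t^j$.
3. Resample: replace $\alpha_t=\sum_iw_t^i\delta_{X_t^i}$ by $\beta_t=\frac1N\sum_i\delta_{\tilde X_t^i}$.

Return $\hat\ell(\theta)=\sum_t\log\big(\frac1N\sum_i\omega_t^i\big)$.

Classical resampling schemes satisfy

$$\mathbb E[\beta_t(\psi)\mid\text{all earlier steps}]=\alpha_t(\psi)\quad\text{for all }\psi.\tag{2}$$

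Then $\exp\hat\ell$ is unbiased, and $\ell^{\rm ELBO}(\theta):=\mathbb E[\hat\ell(\theta)]$ is a lower bound on $\ell(\theta)$. For fixed random numbers, however, $\hat\ell$ is discontinuous in $\theta$.

### 1.3 Related Work and Contributions

Malik and Pitt [18] obtain a continuous estimate when $d=1$. Corenflos, Thornton and Doucet [5] obtain a smooth one in any dimension with the differentiable ensemble transform (DET), an entropic version of the transform of Reich [22]. At fixed $\epsilon$ the DET does not target the true filter [5, Section 9.4], and the lower bound property is no longer guaranteed. Their conclusion asks for quantitative bias bounds that could guide the choice of parameters.

The later version [6] proves consistency on compact spaces, assuming Lipschitz OT maps and $\epsilon=o(1/\log N)$. Its bounds involve powers of Wasserstein errors of order $N^{-1/d}$, and they do not cover derivatives. Recent alternatives with one-step error bounds include diffusion resampling [2] and free-support Wasserstein resampling [17]. The latter has rate $N^{-1/s}$ for Lipschitz test functions in intrinsic dimension $s$.

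Other methods have some of the desired properties. Ścibior and Wood [23] recover score estimates but leave $\hat\ell$ discontinuous. The marginal PF of [15] is unbiased and differentiable, but needs pointwise transition densities and special proposals. Hilbert-ordered resampling adds nothing to the asymptotic variance [10], but is discontinuous.

We return to a second scheme, called O-DET in [5, Section 6.4], which builds on [7]. It moves equally weighted particles by gradient descent on their Sinkhorn divergence to the weighted cloud. It was observed in [5] to be insensitive to $\epsilon$, but the problem is non-convex and no guarantee was given. Convergence of the associated flow was raised as a question in [3]. It has been proved between non-singular Gaussian measures [11], and long-time error bounds that vanish with $\epsilon$ are given in [8].

Our contributions concern a version of O-DET in which the weights are introduced gradually. They hold for every fixed $\epsilon>0$ and every $d$.

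- The descent drives the divergence to zero, and the derivatives of its output grow only polylogarithmically in the number of unrolled steps (Proposition 3.1).
- The likelihood bias per observation can be made smaller than every power of $1/N$, uniformly in $T$ (Theorem 3.2).
- The process $\sqrt N(\hat\ell-\ell)$ converges with all its derivatives to a Gaussian process. No consistent scheme satisfying (2) gives a smaller asymptotic variance for the likelihood (Theorem 3.3).

All proofs are in the Appendices.

## 2 Resampling via the Sinkhorn Divergence

### 2.1 Regularized Optimal Transport

For atomic probability measures $\beta,\alpha$ on $\mathbb R^d$, let

$$\mathrm{OT}_\epsilon(\beta,\alpha)=\min_{\mathcal P}\int\|x-x'\|^2\,\mathrm d\mathcal P+\epsilon\,\mathrm{KL}(\mathcal P\,|\,\beta\otimes\alpha),\tag{3}$$

where $\mathcal P$ ranges over couplings. We write $\mathbf P^{\beta,\alpha}$ for the matrix of the minimizer. The Sinkhorn divergence is

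$$\mathrm{SD}_\epsilon(\beta,\alpha)=\mathrm{OT}_\epsilon(\beta,\alpha)-\tfrac12\mathrm{OT}_\epsilon(\beta,\beta)-\tfrac12\mathrm{OT}_\epsilon(\alpha,\alpha).\tag{4}$$

It is non-negative, zero only when $\beta=\alpha$, and convex in each measure [9, Theorem 1]. It is a $C^\infty$ function of the atoms and their positive weights, but it is not convex in the atoms.

### 2.2 Gradual Particle Cloud Optimization

Given a weighted cloud $(\mathbf X,\mathbf w)$, define

$$\alpha^s=\sum_{i=1}^N\Big(\frac{1-s}N+sw^i\Big)\delta_{X^i},\qquad 0\le s\le1.\tag{5}$$

At $s=0$ the original particles minimize the divergence to $\alpha^s$. We increase $s$ slowly while taking $M$ gradient steps. The learning rate is $\lambda=M^{-a}$, where $a\in(0,1)$ is arbitrary and fixed.

**Algorithm 2** Gradual O-DET

Set $\mathbf Z=\mathbf X$. For $s=0,\frac1M,\dots,\frac{M-1}M$, let $\beta=\frac1N\sum_i\delta_{Z^i}$ and update

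$$\mathbf Z\leftarrow\mathbf Z-\lambda N\,\nabla_{\mathbf Z}\mathrm{SD}_\epsilon(\beta,\alpha^s)=\mathbf Z+2\lambda N\big(\mathbf P^{\beta,\alpha^s}\mathbf X-\mathbf P^{\beta,\beta}\mathbf Z\big).$$

Return $\tilde{\mathbf X}=\mathbf Z$.

Each update is a difference of two DETs. The output is a deterministic $C^\infty$ function of $(\mathbf X,\mathbf w)$.

From now on, $\mathcal X$ is the closure of a bounded connected open set with $C^\infty$ boundary. It need not be convex. Suppose that $\alpha^0$ and $\alpha^1$ approximate smooth positive densities $\xi$ and $\eta$ on $\mathcal X$. Put $\pi_s=(1-s)\xi+s\eta$, and let $\varphi_s$ be the mean-zero solution of the Neumann problem

$$\pi_s(\nabla\varphi_s\cdot\nabla\psi)=\eta(\psi)-\xi(\psi)\quad\text{for all }\psi\in C^1(\mathcal X).\tag{6}$$

By elliptic regularity, $\varphi_s(x)$ is smooth in $x$, in $s$, and in any parameter on which $\xi,\eta$ depend smoothly. The flow $\Phi_s$ of $\nabla\varphi_s$ preserves $\mathcal X$ and pushes $\xi$ to $\pi_s$.

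This is Moser's construction [20], used for data assimilation in [21] and approximated with kernels in [19]. We show that Algorithm 2 follows this flow without solving (6), and that it also corrects the sampling error that $\Phi_1$ would leave. Related discrepancy-minimizing point sets appear in [13, 14].

## 3 Convergence at Fixed Regularization

### 3.1 One Resampling Step

Let $M=M_N\to\infty$, $L=\log M$ and $\tau=\lambda M=M^{1-a}$. We call a quantity *negligible* if it is $O(L^{-K})$ for every $K$, and *moderate* if it is $O(L^C)$ for some $C$. Statements hold for $N$ large enough. Their constants depend only on $\epsilon$, $a$, the domains, and the constants in the hypotheses.

Fix a closed cube $B$ with $\mathcal X$ in its interior. We consider three types of families $\mathcal C$ of functions on $B$.

- **(S)** Each derivative is bounded uniformly over $\mathcal C$.
- **(A)** The functions extend holomorphically, with a common bound, to a common complex neighbourhood of $B$.
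- **(G)** They extend to entire functions with a common bound $Ce^{C\|x\|^2}$.

The resampling error will be bounded by a sequence $\mathcal E_M$, depending on $\mathcal C$ but not on $N$, such that

$$\text{(S)}\ \ \mathcal E_M\text{ is negligible},\qquad\text{(A)}\ \ \mathcal E_M\le e^{-cL/\log L},\qquad\text{(G)}\ \ \mathcal E_M\le M^{-(1-a)/2+o(1)}.\tag{7}$$

Write $W_1$ for the 1-Wasserstein distance.

**Proposition 3.1.** Let $\xi,\eta$ be probability densities on $\mathcal X$ with a fixed positive lower bound and fixed bounds on each derivative. Let $X^i\in\mathcal X$ and $w^i>0$ be such that $W_1(\alpha^0,\xi)$ and $W_1(\alpha^1,\eta)$ are negligible. Let $\beta$ be the empirical measure of the output of Algorithm 2. Then:

1. $\mathrm{SD}_\epsilon(\beta,\alpha^1)\le1/\tau$, and $\max_i\|\tilde X^i-\Phi_1(X^i)\|$ is negligible.
2. For a family $\mathcal C$ of any of the three types, $\sup_{\psi\in\mathcal C}|\beta(\psi)-\alpha^1(\psi)|\le\mathcal E_M$, with $\mathcal E_M$ as in (7).
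3. Suppose that $X^i$ and $Nw^i$ depend smoothly on $\theta$, and that each of their derivatives at the current $\theta$ is moderate, uniformly in $i$. Then the same holds for $\tilde X^i$.

A generic bound on the derivatives of an unrolled descent is exponential in $\tau$. Part 3 replaces it by a power of $\log\tau$.

### 3.2 Bias of the Likelihood Estimate

**Assumption 3.1.** *Regularity.* The parameter set $\Theta$ is a closed ball. The functions $q_t,\omega_t$ are $C^\infty$ on $\Theta\times\mathbb R^d\times\mathcal X$ and bounded away from zero. The map $\Gamma_t$ takes values in $\mathcal X$ and is $C^\infty$ in $(\theta,x)$. These functions, and each of the derivatives just mentioned, are bounded. All bounds are uniform in $t$ and $u$.

Values at $x\notin\mathcal X$ do not affect $\ell$. They are needed because resampled particles may leave $\mathcal X$, and away from $B$ any extension with these bounds will do.

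Henceforth Algorithm 1 resamples with Algorithm 2, so $\hat\ell\in C^\infty(\Theta)$ for every seed. We require

$$M\to\infty,\qquad\log M=N^{o(1)}.\tag{8}$$

The type of the model is that of the family of functions $x\mapsto G_t(x,x')$ on $B$. Every model satisfying Assumption 3.1 has type (S). A non-degenerate linear Gaussian transition with any smooth positive observation density gives type (G).

**Theorem 3.2.** Let Assumption 3.1 and (8) hold. There are constants $c,C>0$ and a sequence $\mathcal E_M$ satisfying (7) for the type of the model, all independent of $T$ and $\theta$, with the following property. For $\Delta=\mathcal E_M+e^{-c\sqrt N}$,

$$\frac1T\Big|\log\mathbb E\big[e^{\hat\ell(\theta)}\big]-\ell(\theta)\Big|\le C\Delta,\tag{9}$$

$$-C\Delta\le\frac1T\big(\ell(\theta)-\ell^{\rm ELBO}(\theta)\big)\le C\Big(\frac1N+\Delta\Big),\tag{10}$$

$$\mathbb E\big[(\hat\ell(\theta)-\ell(\theta))^2\big]^{1/2}\le C\Big(\sqrt{T/N}+T/N+T\Delta\Big).\tag{11}$$

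One can always choose $M$ satisfying (8) so that $\Delta=O(N^{-K})$ for every $K$. For type (A), take $\log M\sim(\log N)^2$. For type (S), take $\log M\sim N^{1/k}$ with $k=k_N\to\infty$ slowly enough. For type (G), a polynomial number of steps gives any prescribed power of $1/N$.

### 3.3 Central Limit Theorem for the Likelihood and its Derivatives

Set $\psi_T=1$ and define backwards in time

$$F_t(x,x')=\frac{\omega_t(x,x')\psi_t(x')}{p_\theta(y_t|y_{1:t-1})},\qquad\psi_{t-1}(x)=\int_{\mathcal X}F_t(x,x')q_t(x'|x)\,\mathrm dx'.$$

Then $\eta_t(\psi_t)=1$ and $\psi_0=1$. Let

$$\sigma^2(\theta)=\sum_{t=1}^T\int\mathrm{Var}_{q_t(\cdot|x)}\big[F_t(x,\cdot)\big]\,\eta_{t-1}(\mathrm dx).\tag{12}$$

**Theorem 3.3.** Fix $T$, and let Assumption 3.1 and (8) hold.

1. For every $r$, $\hat\ell\to\ell$ in $C^r(\Theta)$ in probability.
2. If $\mathcal E_M=O(N^{-1/2-c})$ for some $c>0$, then for every $r$
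$$\sqrt N(\hat\ell-\ell)\Longrightarrow\mathbb W\quad\text{in }C^r(\Theta),$$
where $\mathbb W$ is a centred Gaussian process with smooth paths and $\mathrm{Var}\,\mathbb W(\theta)=\sigma^2(\theta)$. Its law does not depend on $\epsilon$.
3. If $\mathcal E_M=o(1/N)$, then $\ell(\theta)-\ell^{\rm ELBO}(\theta)=\sigma^2(\theta)/(2N)+o(1/N)$.

For type (G), part 2 applies to $M=\lceil N^{\kappa}\rceil$ for any $\kappa>1$, provided $a<1-1/\kappa$.

**Corollary 3.4.** In the setting of part 2, suppose that $\ell$ has a unique maximizer $\hat\theta_{\rm MLE}$, interior to $\Theta$, with invertible Hessian $-J$. Then a maximizer $\hat\theta_{\rm SMLE}$ of $\hat\ell$ satisfies

$$\sqrt N(\hat\theta_{\rm SMLE}-\hat\theta_{\rm MLE})\Longrightarrow J^{-1}\nabla\mathbb W(\hat\theta_{\rm MLE}).$$

### 3.4 Discussion and Analysis

The variance (12) contains only the noise of the proposal step. Multinomial resampling gives $\sigma^2+\sum_{t<T}\mathrm{Var}_{\eta_t}(\psi_t)$ [4], and no consistent scheme satisfying (2) improves on $\sigma^2$ (see the remark in Appendix D). Thus differentiability costs no asymptotic precision for a given $N$.

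The lower bound property is also recovered. It holds up to $CT\Delta$ by (10). In the setting of part 3, it holds strictly for large $N$ whenever $\sigma^2(\theta)>0$.

The results have several limitations.

- They require a bounded state space with positive densities, and the constants depend on $d$ and $\epsilon$.
- The statements on derivatives hold for fixed $T$, in probability or in law.
- Each resampling step solves $2M$ regularized OT problems, which we assume are solved exactly. Keeping $\epsilon$ fixed favours low-rank solvers [1], whose error we have not analysed.
- The gradual schedule is essential to the proof. We make no claim about descent run directly against the final weights.

## 4 Conclusion

The bias of entropic resampling can be removed without reducing the regularization. Gradual descent on the Sinkhorn divergence gives a smooth simulated likelihood whose values, derivatives and maximizer converge at the Monte Carlo rate in every dimension. The number of descent steps controls the bias, and $\epsilon$ does not appear in the limit law. Unbounded state spaces and the practical choice of $M$ remain to be studied.

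## 5 Appendix A: Auxiliary Results

### 5.1 Notation and definitions

The change of variables $x\mapsto x/\sqrt\epsilon$ turns Algorithm 2 into the same algorithm with regularization $1$, so we take $\epsilon=1$. The letters $c,C$ denote positive constants and $\delta$ denotes a negligible quantity. They may change from line to line. In particular, $\lambda$, $\tau^{-c}$ and $L^C\delta$ are all negligible.

Let $\Omega\subset B$ be the closed $L^{-3}$-neighbourhood of $\mathcal X$. Write $\|\cdot\|_r$ for the norm of $C^r(\Omega)$ and $\|\cdot\|_{-r}$ for its dual. Since $\mathcal X$ is smooth and connected, two points of $\Omega$ are joined in $\Omega$ by a path of length at most $C$ times their distance. So a function $\psi$ has Lipschitz constant at most $C\|\nabla\psi\|_0$ on $\Omega$, and $\|\beta-\alpha\|_{-1}\le CW_1(\beta,\alpha)$ for probability measures on $\Omega$.

Let $k(x,x')=e^{-\|x-x'\|^2}$. For a measure or distribution $\sigma$, write $k\sigma(x)=\sigma(k(x,\cdot))$, and similarly for other kernels. Given atomic probability measures $\beta,\alpha$ on $\Omega$, their potentials are the unique solutions of

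$$e^{-f}=k(e^g\alpha),\quad e^{-g}=k(e^f\beta),\quad e^{-p}=k(e^p\beta),\quad e^{-q}=k(e^q\alpha),\quad\beta(f)=\beta(p).\tag{13}$$

In Appendices A and B, the letters $f,g,p,q$ always have this meaning. Set

$$\nu=\beta-\alpha,\qquad S=\mathrm{SD}_1(\beta,\alpha),\qquad h=f-p,\qquad h^*=g-q.$$

By [9], the potentials depend continuously on the measures, and $h,h^*$ are the first variations of $S$. Combining this with convexity in $\beta$, we have for any parameter derivative $\partial$

$$\partial S=(\partial\beta)(h)+(\partial\alpha)(h^*),\qquad0\le S\le\nu(h).\tag{14}$$

By (13), the potentials are uniformly Lipschitz on $B$, and hence uniformly bounded there. Each of $e^{-f},\dots,e^{-q}$ is the Gaussian transform of a positive measure on $B$ with mass in $[c,C]$. The potentials therefore extend holomorphically, with a uniform bound, to a fixed complex neighbourhood $\mathcal O$ of $B$.

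Define

$$\kappa(x,x')=e^{p(x)}k(x,x')e^{p(x')},\qquad Pu=\kappa(u\beta),\qquad P_0u=Pu-\beta(u),\qquad R=(I-P_0^2)^{-1}.$$

The operator $P$ is Markov. On $L^2(\beta)$ it is self-adjoint and positive semi-definite.

Call a Markov operator *Doeblin* if its kernel dominates $c$ times a fixed probability measure. Such an operator $\mathsf P$ contracts oscillations by a factor $1-c$, so $\|u\|_0\le C\|u+\mathsf Pu\|_0$. The operator $P$ is Doeblin and has a smooth kernel. Hence $R$ and $R^{-1}$ are bounded on each $C^r(\Omega)$, uniformly in $\beta$.

### 5.2 Regularity of the potentials

The first lemma is a variant of the smoothness results of [3].

**Lemma 5.1.** Let the atoms and positive weights of $\beta,\alpha$ depend smoothly on some parameters. Let $I$ be a non-empty list of at most $r$ parameter derivatives. For $u\in\{f,g,p,q\}$,

$$\sup_{\mathcal O}|\partial^Iu|\le C\sum\prod_l\big(\|\partial^{I_l}\beta\|_{-r}+\|\partial^{I_l}\alpha\|_{-r}\big),\tag{15}$$

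where the sum is over partitions $\{I_l\}$ of $I$. Moreover, $\|h\|_r+\|p-q\|_r\le C\|\nu\|_{-1}$ for every $r$.

*Proof.* Differentiating (13) gives

$$\partial f+\mathsf P_1\partial g=-e^fk(e^g\partial\alpha),\qquad\partial g+\mathsf P_2\partial f=-e^gk(e^f\partial\beta),\qquad\partial p+P\partial p=-\kappa(\partial\beta),$$

with Doeblin operators $\mathsf P_1,\mathsf P_2$, and a similar equation for $q$.

The contraction of oscillations bounds $\partial p$, $\partial q$ and the oscillations of $\partial f,\partial g$ by the right-hand sides. The normalization in (13) then bounds $\partial f$, and the first equation bounds $\partial g$. The same argument shows that the linearized system is non-singular, so the implicit function theorem justifies the differentiation. The equations extend these bounds from $\Omega$ to $\mathcal O$, and Cauchy's estimates give bounds in $C^r(\Omega)$.

Higher derivatives solve the same linear system, with right-hand sides made of derivatives of $\beta,\alpha$ and lower derivatives of the potentials. This gives (15) by induction. For the last claim, integrate (15) with $r=1$ along the segment of measures from $\alpha$ to $\beta$. □

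**Lemma 5.2.** $\|h+h^*\|_0\le C\|\nu\|_{-1}\|h\|_1$.

*Proof.* Let $P'$ be defined like $P$, with $(\alpha,q)$ in place of $(\beta,p)$. By (13), $p-g=\log Pe^h$ and $q-f=\log P'e^{h^*}$. Adding these gives

$$h^*+\log P'e^{h^*}=-h-\log Pe^h.$$

We have $\log P'e^{h^*}=\mathsf Ph^*$ for the Doeblin operator $\mathsf Pu=\int_0^1P'(e^{th^*}u)/P'(e^{th^*})\,\mathrm dt$. Hence $\|h^*\|_0\le C\|h\|_0$. Expanding the logarithms now yields

$$(I+P')(h+h^*)=(P'-P)h+O(\|h\|_0^2).$$

By Lemma 5.1, the right-hand side is at most $C\|\nu\|_{-1}\|h\|_1$. □

### 5.3 Polynomial approximation

We use standard facts about Chebyshev expansions on the cube $B$. Approximation of degree $j$, in any fixed $C^r$ norm, has error $O(j^{-K})$ for every $K$ on a family of type (S). It has error $O(e^{-cj})$ on a family of type (A). The monomial coefficients of a polynomial of degree $j\ge1$ bounded by $1$ on $B$ have absolute sum at most $C^j$.

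**Lemma 5.3.** Uniformly over $\psi$ in a family of the indicated type,

$$|\nu(\psi)|\le\begin{cases}\delta+\tau^{1/4}\sqrt S&\text{(S)},\\ e^{-cL/\log L}+\tau^{1/4}\sqrt S&\text{(A)},\\ M^{o(1)}\big(M^{-1/2}+\sqrt S\big)&\text{(G)}.\end{cases}$$

Here $\delta$ and $o(1)$ depend only on $M$ and the family.

*Proof.* Write $\|\sigma\|_k^2=\sigma(k\sigma)$, so that $\|e^p\beta\|_k=\|e^q\alpha\|_k=1$. As in [9], inserting $(p,q)$ in the dual of (3) gives

$$S\ge1-(e^p\beta)\big(k(e^q\alpha)\big)=\tfrac12\|e^p\beta-e^q\alpha\|_k^2.$$

Since $k(x,x)=1$, it follows that $|e^{-p}-e^{-q}|=|k(e^p\beta-e^q\alpha)|\le\sqrt{2S}$. The identity $e^p\nu=(e^p\beta-e^q\alpha)+(e^q-e^p)\alpha$ then gives $\|e^p\nu\|_k^2\le CS$.

Let $V(x)=e^{\|x\|^2-p(x)}=\int e^{2x\cdot x'-\|x'\|^2+p(x')}\beta(\mathrm dx')$. This function is entire, bounded by $Ce^{C\|x\|}$, and bounded below on $B$. Expanding $e^{2x\cdot x'}$ over multi-indices $n$, we get

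$$\|e^p\nu\|_k^2=\sum_n\frac{2^{|n|}}{n!}\,\nu(x^n/V)^2.$$

Therefore, for any polynomial $u=\sum c_nx^n$,

$$|\nu(\psi)|\le C\sup_B|V\psi-u|+C\sqrt S\sum_n|c_n|\sqrt{n!}.$$

For (S) and (A), take the best approximation of $V\psi$ of degree $j=\lfloor(1-a)L/(4\log L)\rfloor$. The last sum is at most $C^jj^{j/2}\le\tau^{1/8+o(1)}$.

For (G), Cauchy's estimate on a polydisc of radius $\sqrt{|n|}$ bounds the Taylor coefficients of $V\psi$ by $C^{|n|+1}|n|^{-|n|/2}$. Truncate at degree $j=\lceil L/\log L\rceil$. The remainder on $B$ is at most $C^jj^{-j/2}=M^{-1/2+o(1)}$, and the sum is at most $C^j=M^{o(1)}$. □

**Lemma 5.4.** Suppose that $W_1(\beta,\pi)\le\delta$ for a density $\pi\ge c$ on $\mathcal X$. Let $A\ge1$ and $u=u_1+u_2$, where $u_1$ is holomorphic and bounded by $M^2A$ on $\mathcal O$, and $u_2$ belongs to a family of type (S). Then, for every $r$,

$$\|\nabla u\|_r\le L^C\beta(\|\nabla u\|^2)^{1/2}+\delta A.$$

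*Proof.* The function $u$ is within $\delta A$ in $C^{r+1}(B)$ of a polynomial of degree at most $CL$. So it suffices to prove $\|v\|_r\le L^C\beta(v^2)^{1/2}$ for polynomials $v$ of that degree.

Normalize $\max_{\mathcal X}|v|=|v(x_0)|=1$. The set $\mathcal X$ is a union of closed balls of a fixed radius. Markov's inequality on balls [12] bounds the derivatives of order $j$ of $v$ by $(CL^2)^j$ on $\mathcal X$. Taylor's formula then gives $\|v\|_r\le CL^{2r}$.

In particular, $|v|\ge1/2$ on the ball of radius $L^{-3}$ about $x_0$. Testing $\beta-\pi$ against a tent function shows that this ball has $\beta$-mass at least $cL^{-3d}-\delta$. Hence $\beta(v^2)\ge cL^{-3d}$. □

## 6 Appendix B: Proof of Proposition 3.1

### 6.1 Interpolation of the iterates

For $u,v\in(\mathbb R^d)^N$, write $\langle u,v\rangle=\frac1N\sum_iu_i\cdot v_i$, $|u|^2=\langle u,u\rangle$ and $|u|_\infty=\max_i\|u_i\|$. Vector fields act on such configurations particle by particle.

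Let $z(s)$, $s\in[0,1]$, be the piecewise linear path that equals the $j$th iterate at $s=j/M$. A dot denotes $\partial_s$. The quantities of Section 5.1 now refer to $\beta=\frac1N\sum_i\delta_{z_i(s)}$ and $\alpha=\alpha^s$. Put $H=\tau h$ and $\underline s=\lfloor Ms\rfloor/M$. By (14),

$$\dot z=-\nabla H(z)+\rho,\qquad\rho(s)=\tau\int_{\underline s}^s\frac{\mathrm d}{\mathrm ds'}\big[\nabla h(z)\big]\,\mathrm ds'.\tag{16}$$

The velocity $\dot z$ is constant during each step, and $\dot\alpha=\alpha^1-\alpha^0$ has total variation at most $2$. While the particles remain in $\Omega$, Lemma 5.1 and $\tau/M=\lambda$ therefore give

$$|\rho|_\infty\le C\lambda(1+|\dot z|_\infty).\tag{17}$$

Since $\beta(H)=0$, we also have $\|H\|_0\le C\|\nabla H\|_0$.

### 6.2 Tracking of the moving target

Extend $\varphi_s$ smoothly to $B$, with uniform bounds. Let $\bar z_i(s)=\Phi_s(X^i)$, let $\bar\beta$ be the empirical measure of $\bar z$, and let $e=z-\bar z$. Then $\dot{\bar z}=\nabla\varphi(\bar z)$, and $|\ddot{\bar z}|_\infty\le C$. By hypothesis, and because $\Phi_s$ is Lipschitz,

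$$W_1(\bar\beta,\pi_s)+W_1(\alpha^s,\pi_s)\le\delta.\tag{18}$$

**Lemma 6.1.** For every $r$, the quantities $\sup_s|e|_\infty$, $\sup_s\tau S$ and $\int_0^1\|\nabla H+\nabla\varphi\|_r^2\,\mathrm ds$ are negligible.

*Proof.* Let $[0,s_*]$ be the largest subinterval of $[0,1]$ on which

$$|e(s)|_\infty\le L^{-3},\qquad\int_0^s\|\nabla H+\nabla\varphi\|_1^2\le1.\tag{19}$$

We work on this interval. Put $\gamma=1+\|\nabla H\|_1$. Then $\int\gamma^2\le C$, and (16) and (17) give $|\dot z|_\infty\le C\gamma$ and $|\rho|_\infty\le\delta\gamma$.

**Step 1: positions.** We have

$$\tfrac12\partial_s|e|^2=-\langle\nabla H(z),e\rangle-\langle\nabla\varphi(\bar z),e\rangle+\langle\rho,e\rangle.$$

The segments $[\bar z_i,z_i]$ lie in $\Omega$. Taylor's formula, (18) and (14) give

$$\langle\nabla H(z),e\rangle\ge(\beta-\bar\beta)(H)-C\gamma|e|^2\ge\tau S-C\gamma(\delta+|e|^2).$$

Similarly, using Lemma 5.3 and $\tau^{1/4}\sqrt S\le\tau S+\tau^{-1/2}$,

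$$|\langle\nabla\varphi(\bar z),e\rangle|\le|\nu(\varphi)|+\delta+C|e|^2\le\tau S+\delta+C|e|^2.$$

The terms $\tau S$ cancel, so $\partial_s|e|^2\le C\gamma(\delta+|e|^2)$. Since $e(0)=0$, Gronwall's lemma gives $|e|\le\delta$. Hence $W_1(\beta,\pi_s)$ and $\|\nu\|_{-1}$ are negligible.

**Step 2: velocities.** By (14) and Lemma 5.2,

$$\tau\dot S=\langle\nabla H(z),\dot z\rangle-(\alpha^1-\alpha^0)(H)+O(\delta\gamma).$$

By (18), (6) and Step 1,

$$(\alpha^1-\alpha^0)(H)=\pi_s(\nabla\varphi\cdot\nabla H)+O(\delta\gamma)=\langle\nabla H(z),\dot{\bar z}\rangle+O(\delta\gamma).$$

Substituting $\nabla H(z)=-\dot z+\rho$, we obtain

$$\tau\dot S=-|\dot e|^2-\langle\dot{\bar z},\dot e\rangle+O(\delta\gamma^2).$$

Integration by parts and Step 1 show that $\int_0^s\langle\dot{\bar z},\dot e\rangle$ is negligible. Since $S(0)=0$, we conclude that $\tau S(s)+\int_0^s|\dot e|^2\le\delta$.

**Step 3: uniform norms.** By (16) and Step 1, $|(\nabla H+\nabla\varphi)(z)|\le|\dot e|+\delta\gamma$. Lemma 5.4 with $u_1=H$ and $u_2=\varphi$, together with Step 2, gives $\int\|\nabla H+\nabla\varphi\|_r^2\le\delta$ for every $r$. Finally,

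$$|\dot e|_\infty\le C\|\nabla H+\nabla\varphi\|_0+C|e|_\infty+\delta\gamma,$$

so $|e|_\infty\le\delta$ by Gronwall's lemma. None of these bounds depends on $s_*$. Both inequalities in (19) are therefore strict at $s_*$ for large $N$, and continuity forces $s_*=1$. □

Part 1 of Proposition 3.1 follows. Part 2 follows from Lemma 5.3 with $S\le1/\tau$.

### 6.3 Derivatives of the unrolled descent

By polarization, it suffices to differentiate along a fixed unit direction in parameter space. A superscript $(m)$ denotes the $m$th such derivative. For functions such as $H$, it is taken at a fixed point of space. We prove by induction on $m$ that

$$\sup_s|z^{(m)}|_\infty,\qquad\int_0^1|\dot z^{(m)}|_\infty^2,\qquad\int_0^1\|H^{(m)}\|_r^2\quad\text{are moderate for every }r.\tag{20}$$

Lemma 6.1 gives the case $m=0$. Let $m\ge1$, assume (20) at all lower orders, and set

$$r=m+1,\qquad\zeta=z^{(m)},\qquad A=1+\sup_s|\zeta|,\qquad v=\|H^{(m)}\|_r,\qquad\gamma=1+\|H\|_r.$$

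The number $A$ is finite, and no constant below depends on it. Lemma 6.1 gives $\int\gamma^2\le C$.

Let $b=b(s)\ge1$ denote a function whose $L^2[0,1]$ norm is moderate. It may change from line to line. It absorbs factors $L^C$, and it dominates $\gamma$, $|\dot z^{(j)}|_\infty$ and any fixed norm of $H^{(j)}$ for $j<m$.

Parameter derivatives of $\alpha$ and $\dot\alpha$ up to order $m$ are moderate in $\|\cdot\|_{-r}$. So are those of $\beta$ of order less than $m$, while $\|\beta^{(m)}\|_{-r}\le C|\zeta|+L^C$. By Lemma 5.1, parameter derivatives of the potentials are moderate at orders below $m$, and at most $C|\zeta|+L^C$ at order $m$.

**Step 1: the equation of motion.** Differentiate (16) $m$ times. The derivative of $\nabla H(z)$ is $\nabla H^{(m)}(z)+\nabla^2H(z)\zeta$, plus terms bounded by $b$ in $|\cdot|_\infty$.

In $\rho^{(m)}$, each term of the integrand has one $s$-derivative and total parameter order $m$. All the velocities $\dot z^{(j)}$ are constant during a step. So Lemma 5.1 gives $|\rho^{(m)}|\le\lambda(C|\dot\zeta|+Ab)$. After absorbing the term $C\lambda|\dot\zeta|$, we obtain

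$$|\dot\zeta|\le Cv+Ab,\qquad|\dot\zeta+\nabla H^{(m)}(z)|\le C\gamma|\zeta|+\delta v+(1+\delta A)b.\tag{21}$$

The same bounds hold with $|\cdot|_\infty$ in place of $|\cdot|$ and $A_\infty=1+\sup_s|\zeta|_\infty$ in place of $A$.

**Step 2: the differentiated discrepancy.** Define the distribution $\sigma=e^{-p}(e^p\nu)^{(m)}$. In its Leibniz expansion, $\zeta$ enters only through $\beta^{(m)}$ and through $p^{(m)}\nu$. The second term carries the factor $\|\nu\|_{-1}\le\delta$. Hence, for any test function $\psi$,

$$|\sigma(\psi)-\langle\nabla\psi(z),\zeta\rangle|\le(L^C+\delta A)\|\psi\|_r.\tag{22}$$

Likewise, $\dot\zeta$ enters $\dot\sigma$ only through $\dot\beta^{(m)}$ and $\dot p^{(m)}\nu$, and Lemma 5.1 gives $\|\dot p^{(m)}\|_r\le C|\dot\zeta|+Ab$. Every other term has one dotted factor and is at most linear in $\zeta$. Using (21),

$$|\dot\sigma(\psi)-\langle\nabla\psi(z),\dot\zeta\rangle|\le(Ab+\delta v)\|\psi\|_r.\tag{23}$$

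**Step 3: the differentiated potential.** Set $Y=\tau R\kappa\sigma$. We claim that

$$\|Y-H^{(m)}\|_r\le C\gamma|\zeta|+\delta v+b.\tag{24}$$

By (13), $\kappa\beta=1$ and $e^{-h}=\kappa(\alpha/Pe^h)$. These give the exact identity

$$k(e^p\nu)=e^{-p}\left[1-e^{-h}-\kappa\left(\frac{P(e^h-1)}{1+P(e^h-1)}\,\alpha\right)\right].$$

Differentiate it $m$ times and multiply by $\tau e^p$. The left side becomes $\tau\kappa\sigma$. Every term on the right contains either $e^{\pm h}-1$ or a parameter derivative of $h$. There are three kinds of terms.

- The terms containing $h^{(m)}$ sum to $e^{-h}H^{(m)}-\kappa\big(\alpha\,P(e^hH^{(m)})/(Pe^h)^2\big)$. Since $\|h\|_r$ and $\|\nu\|_{-1}$ are negligible, this is within $\delta v$ of $(I-P^2)H^{(m)}$.
- The terms containing $p^{(m)}$ or $\beta^{(m)}$ have no other differentiated factor. They are bounded by $C\gamma(|\zeta|+L^C)$.
- The remaining terms are bounded by $L^C\sum_{j<m}\|H^{(j)}\|_r\le b$.

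Differentiating $\beta(H)=0$ also gives $|\beta(H^{(m)})|\le C\gamma|\zeta|+b$. Since $R^{-1}u=(I-P^2)u+\beta(u)$ and $R$ is bounded, (24) follows.

By Lemma 5.1, $|H^{(m)}|\le M^2A$ on $\mathcal O$. Lemma 5.4 and the bound on $\beta(H^{(m)})$ give $v\le L^C|\nabla H^{(m)}(z)|+Ab$. Combining this with (24) and absorbing $\delta v$, we get

$$v+\|Y\|_r\le L^C|\nabla Y(z)|+Ab.\tag{25}$$

From (21) and (24) we also have

$$|\dot\zeta+\nabla Y(z)|\le C\gamma|\zeta|+\delta v+(1+\delta A)b.\tag{26}$$

**Step 4: the first energy estimate.** Since $R=I+P_0^2R$ and $\beta(P_0u)=0$,

$$\sigma'(R\kappa\sigma)=\sigma'(\kappa\sigma)+\beta\big(\kappa\sigma'\cdot P_0R\kappa\sigma\big).\tag{27}$$

This bilinear form is symmetric and positive semi-definite, because $\kappa$ is a positive definite kernel and $P_0R$ is positive semi-definite on $L^2(\beta)$. On distributions of zero mass, it is the Hessian of the Sinkhorn divergence on the diagonal studied in [16].

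Let $Q=\sigma(R\kappa\sigma)\ge0$. At $s=0$ we have $\nu=0$ for every $\theta$, so $Q(0)=0$.

We first differentiate the right side of (27) in $s$ with $\sigma'=\sigma$ held fixed. The first term gives $2\sigma(\dot p\,\kappa\sigma)$. In the second term, at least one factor $\kappa\sigma$ remains undifferentiated. The $s$-derivatives of $p,\beta,P_0,R$ are all bounded by $C\gamma$. So the total is at most $C\gamma\|\sigma\|_{-r}\|\kappa\sigma\|_r$.

Now $\|\sigma\|_{-r}\le L^CA$ by (22), and $\tau\|\kappa\sigma\|_r\le C\|Y\|_r$. Using (23) and (26), and then (25) and Young's inequality,

$$\begin{aligned}\tau\dot Q&\le2\dot\sigma(Y)+Ab\|Y\|_r\\&\le-2|\nabla Y(z)|^2+(Ab+\delta v)\|Y\|_r\\&\le-|\nabla Y(z)|^2+A^2b^2.\end{aligned}$$

Integrate over $[0,1]$ and use $Q(1)\ge0$. With (25), this gives

$$\int_0^1\big(v^2+\|Y\|_r^2\big)\le L^CA^2.\tag{28}$$

**Step 5: the second energy estimate.** Since $\sigma(Y)=\tau Q\ge0$, (22) gives $-\langle\nabla Y(z),\zeta\rangle\le(L^C+\delta A)\|Y\|_r$. With (26),

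$$\tfrac12\partial_s|\zeta|^2\le C\gamma|\zeta|^2+(L^C+\delta A)\|Y\|_r+A\big(\delta v+(1+\delta A)b\big).$$

The initial value $\zeta(0)=\mathbf X^{(m)}$ is moderate, and $\int\gamma\le C$. Gronwall's lemma and (28) yield

$$A^2\le L^CA+\delta A^2.$$

Hence $A$ is moderate. By (28), so is $\int v^2$, and Lemma 5.4 extends this to every norm of $H^{(m)}$.

The uniform version of (21) and Gronwall's lemma now give $A_\infty\le L^C+\delta A_\infty$. So $A_\infty$ is moderate, and then so is $\int|\dot\zeta|_\infty^2$. This proves (20) at order $m$, and with it part 3 of Proposition 3.1. □

## 7 Appendix C: Proof of Theorem 3.2

**Lemma 7.1.** Let $(X^i,\omega^i)_{i\in[N]}$ be independent, with $X^i\in\mathcal X$ and $\omega^i\in[c,C]$. Define

$$\mu_N(\psi)=\frac{\sum_i\omega^i\psi(X^i)}{\sum_i\omega^i},\qquad\mu(\psi)=\frac{\sum_i\mathbb E[\omega^i\psi(X^i)]}{\sum_i\mathbb E[\omega^i]}.$$

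Then $W_1(\mu_N,\mu)\le CN^{-1/(4d+4)}$ outside an event of probability $Ce^{-c\sqrt N}$. If the variables are $C$-Lipschitz in $\theta$, this holds simultaneously for all $\theta\in\Theta$.

*Proof.* Let $\varrho=N^{-1/(4d+4)}$. Take a partition of unity $(\chi_j)$ on $B$ made of $O(\varrho^{-d})$ tent functions of width $\varrho$. Then

$$W_1(\mu_N,\mu)\le C\varrho+C\sum_j|\mu_N(\chi_j)-\mu(\chi_j)|.$$

By Hoeffding's inequality, each of the averages $\frac1N\sum_i\omega^i\chi_j(X^i)$ and $\frac1N\sum_i\omega^i$ is within $N^{-1/4}=\varrho^{d+1}$ of its mean, outside an event of probability $2e^{-c\sqrt N}$. A union bound gives the first claim. For the second, extend the union bound over a grid of mesh $1/N$ in $\Theta$, and note that the averages are $C/\varrho$-Lipschitz in $\theta$. □

Under (8), every negative power of $N$ is negligible.

*Proof of Theorem 3.2.* The functions $G_t=q_t\omega_t$ take values in $[c,C]$. Since $\eta_t(\psi_t)=1$, so do the functions $\psi_t$ and $F_t$, with constants independent of $T$. For $t<T$, $\psi_t$ is an integral of the functions $G_{t+1}(\cdot,x')$ against a measure of mass at most $C$. The functions $\psi_t$, over all $t,T,\theta$, therefore form a family of the same type as the model. Let $\mathcal E_M$ be the bound that Proposition 3.1 gives for this family.

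Let $\mathcal F_t$ be generated by the random numbers up to time $t$. Conditionally on $\mathcal F_{t-1}$, consider

$$\xi=\frac1N\sum_iq_t(\cdot|\tilde X_{t-1}^i),\qquad\eta\propto\sum_iG_t(\tilde X_{t-1}^i,\cdot).$$

These densities satisfy the bounds required in Proposition 3.1 wherever the ancestors lie. By Lemma 7.1, the proposition applies outside an event of conditional probability $Ce^{-c\sqrt N}$, and it gives $|(\beta_t-\alpha_t)(\psi_t)|\le\mathcal E_M$.

Define $\Lambda_t=\hat p_\theta(y_{1:t})/p_\theta(y_{1:t})$, where $\hat p_\theta(y_{1:t})$ is the likelihood estimate after $t$ steps, and $\Lambda_0=1$. By construction,

$$\Lambda_t\,\alpha_t(\psi_t)=\Lambda_{t-1}\frac1N\sum_iF_t(\tilde X_{t-1}^i,X_t^i).\tag{29}$$

Consequently $\Lambda_T=\prod_{t=1}^TA_tB_t$, where

$$A_t=\frac{\frac1N\sum_iF_t(\tilde X_{t-1}^i,X_t^i)}{\beta_{t-1}(\psi_{t-1})},\qquad B_t=\frac{\beta_t(\psi_t)}{\alpha_t(\psi_t)}.$$

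Both factors lie in $[c,C]$. After decreasing the constant $c$ in $\Delta$, they satisfy

$$\mathbb E[A_t|\mathcal F_{t-1}]=1,\qquad\mathbb E[(A_t-1)^4|\mathcal F_{t-1}]\le\frac C{N^2},\qquad\mathbb E[(B_t-1)^4|\mathcal F_{t-1}]\le C\Delta^4.\tag{30}$$

Thus $\mathbb E[A_tB_t|\mathcal F_{t-1}]=1+O(\Delta)$, and iterating gives (9).

Also, $\log A_t$ has conditional mean in $[-C/N,0]$ and conditional variance at most $C/N$, while $\log B_t$ has $L^2$ norm at most $C\Delta$. Summing the means gives (10). The centred variables $\log A_t-\mathbb E[\log A_t|\mathcal F_{t-1}]$ are orthogonal, which gives (11). □

## 8 Appendix D: Proof of Theorem 3.3

### 8.1 Coupling with independent particles

Let $\xi_t=\int q_t(\cdot|x)\eta_{t-1}(\mathrm dx)$, and let $\Psi_t$ be the map $\Phi_1$ of Section 2.2 for the pair $(\xi_t,\eta_t)$. Using the same random numbers as the PF, define

$$\bar Z_0^i=0,\qquad\bar X_t^i=\Gamma_t(\theta,\bar Z_{t-1}^i,U_t^i),\qquad\bar Z_t^i=\Psi_t(\bar X_t^i).$$

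These processes are i.i.d. in $i$, with $\bar X_t^i\sim\xi_t$ and $\bar Z_t^i\sim\eta_t$. Each of their $\theta$-derivatives has a deterministic bound.

Let $E_t\in\mathcal F_t$ be the event that the conclusion of Lemma 7.1 holds for all $\theta$ and all times $t'\le t$. It is applied to the points $\bar X_{t'}^i$, once with equal weights and once with weights $\omega_{t'}(\bar Z_{t'-1}^i,\bar X_{t'}^i)$. The corresponding measures $\mu$ are $\xi_{t'}$ and $\eta_{t'}$. We have $\mathbb P(E_T)\to1$.

We use the interpolation inequality

$$\|u\|_{C^r(\Theta)}\le C\|u\|_{C^0(\Theta)}^{1-r/m}\|u\|_{C^m(\Theta)}^{r/m},\qquad r<m.\tag{31}$$

**Lemma 8.1.** On $E_t$, for every $r$, the quantity $\max_i\|\tilde X_t^i-\bar Z_t^i\|_{C^r(\Theta)}$ is negligible. Moreover, $\mathcal R_t:=(\beta_t-\alpha_t)(\psi_t)$ satisfies $\|\mathcal R_t\|_{C^r(\Theta)}\le L^C\mathcal E_M^{1-r/m}$ for each $m>r$, with $C$ depending on $m$.

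*Proof.* We argue by induction on $t$. The claim on positions is trivial at $t=0$.

If it holds at time $t-1$, then $X_t^i$ and $Nw_t^i$ are negligibly close to their counterparts in the independent system, and each of their derivatives is bounded. On $E_t$, Proposition 3.1 therefore applies at every $\theta$ with $(\xi,\eta)=(\xi_t,\eta_t)$.

Parts 1 and 2 show that $\tilde X_t^i-\bar Z_t^i$ is negligible and that $|\mathcal R_t|\le\mathcal E_M$, uniformly in $\theta$ and $i$. Part 3 shows that all derivatives of both quantities are moderate. Apply (31). □

### 8.2 Limit theorems

Put $D_t(\theta,x,u)=F_t(x,\Gamma_t(\theta,x,u))-\psi_{t-1}(x)$, which has mean zero in $u$. Telescoping (29) gives

$$\Lambda_T-1=\sum_{t=1}^T\Lambda_{t-1}\frac1N\sum_iD_t(\theta,\tilde X_{t-1}^i,U_t^i)+\sum_{t=1}^{T-1}\Lambda_t\mathcal R_t.\tag{32}$$

We work in an $L^2$ Sobolev space $\mathbb H$ on $\Theta$, of order high enough that it is an algebra and embeds in $C^r(\Theta)$.

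Conditionally on $\mathcal F_{t-1}$, the functions

$$\theta\mapsto D_t(\theta,\tilde X_{t-1}^i,U_t^i)-D_t(\theta,\bar Z_{t-1}^i,U_t^i),\qquad i\in[N],$$

are independent and centred in $\mathbb H$. On $E_{t-1}$ their norms are negligible by Lemma 8.1. Their sum divided by $\sqrt N$ therefore tends to zero in probability.

The functions $\bar D_t^i(\theta)=D_t(\theta,\bar Z_{t-1}^i,U_t^i)$ are centred, bounded in $\mathbb H$, and i.i.d. in $i$. So each average in the first sum of (32) is $O_{\mathbb P}(N^{-1/2})$ in $\mathbb H$.

*Part 1.* Since $\mathcal E_M$ is negligible, Lemma 8.1 shows that $\mathcal R_t\to0$ in $\mathbb H$ in probability. Induction on $T$ in (32) gives $\Lambda_T\to1$ in $\mathbb H$ in probability. The claim follows because $\hat\ell-\ell=\log\Lambda_T$.

*Part 2.* Take $m$ large in Lemma 8.1. Since $L=N^{o(1)}$, we get $\sqrt N\mathcal R_t\to0$ in $\mathbb H$ in probability. Then (32) and part 1 give

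$$\sqrt N\log\Lambda_T=\frac1{\sqrt N}\sum_{i=1}^N\sum_{t=1}^T\bar D_t^i+o_{\mathbb P}(1)\quad\text{in }\mathbb H.$$

The central limit theorem in Hilbert spaces applies. The $\bar D_t^1$ are martingale increments in $t$, so the limit has covariance

$$\mathrm{Cov}\big(\mathbb W(\theta),\mathbb W(\theta')\big)=\sum_{t=1}^T\mathbb E\big[\bar D_t^1(\theta)\bar D_t^1(\theta')\big].$$

This does not involve $\epsilon$, and it equals (12) on the diagonal.

*Part 3.* By (9), $\mathbb E[\Lambda_T]-1=o(1/N)$. By (30), $\mathbb E[(\Lambda_T-1)^4]=O(N^{-2})$. Part 2 and uniform integrability give $N\,\mathbb E[(\Lambda_T-1)^2]\to\sigma^2$. Since $\Lambda_T$ is bounded away from zero,

$$\mathbb E[\log\Lambda_T]=\mathbb E[\Lambda_T-1]-\tfrac12\mathbb E[(\Lambda_T-1)^2]+O(N^{-3/2})=-\frac{\sigma^2}{2N}+o(1/N).\qquad\square$$

*Proof of Corollary 3.4.* Uniform convergence of $\hat\ell$ gives $\hat\theta_{\rm SMLE}\to\hat\theta_{\rm MLE}$ in probability. With probability tending to one, $\nabla\hat\ell(\hat\theta_{\rm SMLE})=0$. Convergence in $C^2(\Theta)$ then gives

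$$\nabla(\hat\ell-\ell)(\hat\theta_{\rm MLE})=(J+o_{\mathbb P}(1))(\hat\theta_{\rm SMLE}-\hat\theta_{\rm MLE}),$$

and part 2 of Theorem 3.3 concludes. □

*Remark.* Identity (32) holds for every resampling scheme in Algorithm 1. Under (2), its terms are orthogonal martingale increments. Hence

$$N\,\mathrm{Var}(\Lambda_T)\ge\sum_{t=1}^T\mathbb E\Big[\Lambda_{t-1}^2\int\mathrm{Var}_{q_t(\cdot|x)}[F_t(x,\cdot)]\,\beta_{t-1}(\mathrm dx)\Big].$$

Suppose the scheme is consistent, meaning that $\Lambda_t\to1$ and $\beta_t\to\eta_t$ weakly, in probability. Then the right side tends to $\sigma^2$ by bounded convergence. This is the lower bound quoted in Section 3.4.
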